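# Asymptotically Optimal Frame Atlases and the Category of Real Grassmannians of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

No single continuous rule assigns $\mathrm O(d)$-equivariant axes to all configurations of $n>d$ labeled vectors spanning $\mathbb R^d$, so the inputs must be covered by charts. Frick and Kenschaft (2026) give $d(n-d)+1$ charts from linear probes and show that this is within a factor $d$ of the minimum. We close this gap. For fixed $d\ge2$, every $\mathrm O(d)$-atlas needs $dn-O_d(\log n)$ charts. The same estimate determines, up to the logarithmic term, the Lusternik–Schnirelmann category of the Grassmannian $\mathrm{Gr}_d(\mathbb R^n)$ and the minimum size of a real lossless rank condenser from $\mathbb R^n$ to $\mathbb R^d$. These results follow from a Borsuk–Ulam theorem: a continuous map from orthonormal $d$-tuples in $\mathbb R^n$ to $\mathbb R^m$ that is odd in each vector has a zero whenever $m\le dn-O_d(\log n)$. The usual mod-2 obstruction for such maps vanishes before $m=2n$. Our proof evaluates an Euler class in Morava $E$-theory, using Drinfeld level structures and Padé approximants of the exponential.

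## 1 Introduction

A network becomes equivariant if we express its input in axes that move with the input and then transform its output back (Puny et al., 2022). Such axes usually cannot be chosen continuously everywhere (Dym et al., 2024). They can be chosen on smaller open sets, called *charts*. A family of charts covering all inputs is an *atlas*, and a model can select among its frames or blend them.

Frick and Kenschaft (2026) build an atlas from *probes*. A probe is a fixed $n\times d$ matrix $P$, and it supplies a frame for the input $A\in\mathbb R^{d\times n}$ wherever $\det(AP)\ne0$. They show that $d(n-d)+1$ Wronskian probes cover all full-rank inputs, and that every $\mathrm O(d)$-atlas has at least $\max\{d,n-d\}+1$ charts. In three dimensions this leaves the answer between about $n$ and $3n$.

Over the complex numbers the probe count would follow from a dimension count. The Grassmannian of row spaces has dimension $d(n-d)$, so any $d(n-d)$ probes fail at a common point. Over the reals this reasoning breaks down. For example, four real lines in projective three-space need not have a real transversal, so four probes suffice when $d=2$ and $n=4$. The question is how much can be saved by using real probes, or by using arbitrary nonlinear charts.

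We show that for fixed $d$ the saving is at most logarithmic in $n$ (Theorem 1). The Wronskian bank is therefore asymptotically optimal among all $\mathrm O(d)$-atlases. The Lusternik–Schnirelmann category of the real Grassmannian lies between the chart count and the probe count, so we also obtain its leading term. Estimating this category is a problem that goes back at least to Berstein (1976). For $d=2$ our asymptotic estimate follows from a nonimmersion theorem of Davis (1984). For $d\ge3$ it is, to our knowledge, new.

The obstruction comes from handedness. An atlas gives one continuous feature per chart, and together these features distinguish every input from its mirror image. We prove that this task alone needs almost as many features as the input has degrees of freedom.

The usual proof of such a bound takes powers of a sum of $d$ classes in mod-2 cohomology. Those powers vanish early because the relevant multinomial coefficients are even. However, the coefficients are divisible by $2$ only $O(d\log n)$ times. We compute in a ring where $2$ is nonzero and behaves like a polynomial of degree $2^d-1$. Each factor of $2$ then costs a bounded number of dimensions, and the total loss is logarithmic.

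## 2 Setting and main result

Let $\mathrm{St}_{d,n}=\{U\in\mathbb R^{d\times n}:UU^\top=I_d\}$. Its quotient by $\mathrm O(d)$ is $\mathrm{Gr}_d(\mathbb R^n)$. The map $A\mapsto(AA^\top)^{-1/2}A$ retracts the full-rank inputs equivariantly onto $\mathrm{St}_{d,n}$, so it suffices to work there. We compare four numbers.

- The *pseudoscalar number* $\mathrm{psc}(d,n)$ is the least $m$ for which there is a continuous, nowhere zero map $\varphi:\mathrm{St}_{d,n}\to\mathbb R^m$ with $\varphi(RU)=\det(R)\varphi(U)$ for all $R\in\mathrm O(d)$.
- The *chart number* $\mathrm{genus}(d,n)$ is the fewest invariant open sets covering $\mathrm{St}_{d,n}$, each carrying a continuous map $g$ to $\mathrm O(d)$ with $g(RU)=Rg(U)$. This is the Schwarz genus of the Stiefel bundle.
- The *category* $\mathrm{cat}\,\mathrm{Gr}_d(\mathbb R^n)$ is the fewest open sets that cover the Grassmannian and are contractible in it.
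- The *probe number* $\mathrm{pr}(d,n)$ is the fewest matrices $P_j\in\mathbb R^{n\times d}$ such that every full-rank $A$ has $\det(AP_j)\ne0$ for some $j$.

Write
$$\beta(d,n)=2^{d+2}\,d\log_2n .$$

**Theorem 1 (Almost $dn$ charts are necessary).** *Let $n>d\ge2$ and $n\ge\beta(d,n)$. Then*
$$dn-\beta(d,n)<\mathrm{psc}(d,n)\le\mathrm{genus}(d,n)\le\mathrm{cat}\,\mathrm{Gr}_d(\mathbb R^n)\le\mathrm{pr}(d,n)\le d(n-d)+1. \tag{1}$$
*For fixed $d$, all four numbers are therefore $dn-O_d(\log n)$. Along an infinite sequence of $n$ they are $dn-O_d(1)$.*

The first inequality holds under a weaker symmetry. Call a map *row-odd* if negating any one row of its argument negates its value.

**Theorem 2 (Borsuk–Ulam theorem for row-odd maps).** *Let $n>d\ge2$, $n\ge\beta(d,n)$ and $m\le dn-\beta(d,n)$. Then every continuous row-odd map $\mathrm{St}_{d,n}\to\mathbb R^m$ has a zero.*

Section 4 reduces (1) to Theorem 2. Section 5 proves Theorem 2 and the last sentence of Theorem 1. Section 6 gives further consequences and shows that Theorem 2 needs a logarithmic term for every $d$.

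## 3 Related work

**Frames and charts.** Frick and Kenschaft (2026) bound both the number of charts and the support size of continuous weighted frames. They show that the latter can be smaller. Our results concern charts and close the gap in their Theorem 8. They do not give new bounds on weighted support.

**Category of Grassmannians.** Berstein (1976), Hiller (1980) and Stong (1982) obtain lower bounds from products in mod-2 cohomology. Since $w_1^{2n}=0$ and the other generators have degree at least two, a nonzero product has at most $(d+2)n/2$ factors. This method therefore cannot reach the leading term $dn$ for any $d\ge3$.

**Rank condensers and real Schubert problems.** A covering family of probes is a lossless rank condenser with output dimension $d$. Forbes and Guruswami (2015) construct such families of size $d(n-d)+1$. Whether fewer real determinant equations must have a real solution is also a question in pole placement. There Byrnes (1989) uses the category of the Grassmannian, and Rosenthal and Sottile (1998) give examples without real solutions.

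**Borsuk–Ulam theorems.** The criteria for Stiefel manifolds of Fadell and Husseini (1988), Chan et al. (2020) and Musin (2026) work modulo two. For row-odd maps the mod-2 Euler class is $(t_1+\dots+t_d)^m$, where $t_i^n=0$. It vanishes once $m$ reaches the least power of two that is at least $n$.

**Complex-oriented cohomology.** For two vectors, row-odd maps are closely tied to immersions of real projective spaces. Astey (1980) and Davis (1984) obstruct these with Brown–Peterson Euler classes, and we follow their choice of obstruction. The ring in Lemma 4 is due to Drinfeld (1974), and rings of this kind are central to Hopkins et al. (2000). Lemma 5 is closely related to the detection results for elementary abelian groups of Ravenel and Wilson (1980) and Johnson and Wilson (1985). Our main contribution is the nonvanishing of the Euler class for every fixed $d$, which rests on Lemma 6.

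## 4 From probes and charts to odd maps

*Proof of (1), given Theorem 2.* Negating one row is multiplication by a reflection. Every map in the definition of $\mathrm{psc}(d,n)$ is thus row-odd, and Theorem 2 gives the first inequality.

Given $m$ charts with frames $g_j$, choose a subordinate invariant partition of unity $w_j$. Put $\varphi_j=w_j\det g_j$, extended by zero outside the chart. Then $\varphi(RU)=\det(R)\varphi(U)$ and $\sum_j|\varphi_j|=1$. This gives the second inequality.

A principal bundle has a section over each open set that is contractible in the base, and a section determines an equivariant frame (Schwarz, 1966). This gives the third.

The chart of a rank-$d$ probe $P$ consists of the $d$-planes complementary to $\ker P^\top$. It is an affine space and hence contractible. This gives the fourth inequality. The last is Theorem 6 of Frick and Kenschaft (2026). □

## 5 How many charts do reflections require?

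Let $\alpha(a)$ be the number of ones in the binary expansion of $a$. We prove the following more precise statement.

**Proposition 3.** *Let $d\ge2$ and $k,c\ge0$ be integers, and put*
$$J=(2^d-1)c+\binom d2,\qquad q=dk-2J .$$
*Suppose that*
$$2J\le k\qquad\text{and}\qquad d\,\alpha(a)\le c\quad\text{for all integers }a\in[k-2J,k]. \tag{2}$$
*Then every continuous row-odd map $\mathrm{St}_{d,2k+2}\to\mathbb R^{2q}$ has a zero.*

### 5.1 The cohomology theory

We use Morava $E$-theory of height $d$ at the prime $2$, through the following standard facts (Lubin and Tate, 1966; Goerss and Hopkins, 2004). It is represented by an $E_\infty$ ring spectrum $E$ with
$$\pi_*E=R_0[u^{\pm1}],\qquad R_0=\mathbb Z_2[[u_1,\dots,u_{d-1}]],\qquad |u|=2,$$
where $\mathbb Z_2$ denotes the 2-adic integers. It is complex oriented. A complex vector bundle therefore has an Euler class in $E^0$, which is multiplicative under direct sums and vanishes if the bundle has a nowhere zero section.

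For line bundles, $e(L\otimes L')=e(L)+_Fe(L')$, where $F$ is a formal group law over $R_0$. Put $u_0=2$ and $u_d=1$. The orientation can be chosen so that $[2](z)=z+_Fz$ satisfies
$$[2](z)\equiv u_iz^{2^i}\pmod{u_0,\dots,u_{i-1},\,z^{2^i+1}},\qquad 0\le i\le d. \tag{3}$$

Let $L_1,\dots,L_d$ be the tautological line bundles on $B=(\mathbb{CP}^\infty)^d$, and let $x_i=e(L_i)$. Then
$$S:=E^0(B)=R_0[[x_1,\dots,x_d]],$$
and $E^*(B)$ vanishes in odd degrees. For $I\subseteq[d]=\{1,\dots,d\}$, write $L_I=\bigotimes_{i\in I}L_i$ and $x_I=e(L_I)$. Thus $x_I$ is the formal sum of the $x_i$ with $i\in I$, and
$$x_I\equiv\sum_{i\in I}x_i\pmod{(x_1,\dots,x_d)^2}. \tag{4}$$

Let $Y=(\mathbb{RP}^{2k+1})^d$. The projections $\mathbb{RP}^{2k+1}\to\mathbb{CP}^k$ give a map $Y\to B$. It pulls $L_i$ back to the complexification of the real tautological line bundle $\lambda_i$ on the $i$th factor.

### 5.2 Three lemmas

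The proofs are in Appendix A. The first lemma supplies the ring in which we compute.

**Lemma 4 (Drinfeld's level ring).** *There are $f_1,\dots,f_d\in S$ such that $D=S/(f_1,\dots,f_d)$ is a regular local ring of dimension $d$ with maximal ideal $\mathfrak m=(x_1,\dots,x_d)$. In $D$ we have $[2](x_i)=0$ for all $i$, and $2$ is a unit multiple of $\prod_{I\ne\emptyset}x_I$.*

The second turns vanishing in cohomology into ideal membership in $D$.

**Lemma 5 (Detection).** *If $h\in S$ pulls back to zero in $E^0(Y)$, then its image in $D$ lies in $(x_1^{k+1},\dots,x_d^{k+1})$.*

The third is a polynomial identity. Over $\mathbb Q$ it follows from the strong Lefschetz property of truncated polynomial rings (Stanley, 1980). We need a version that controls the power of $2$ in the denominators. Here $\mathbb Z_{(2)}$ is the ring of rationals with odd denominator.

**Lemma 6 (Lefschetz identity with small denominators).** *Let $j_1,\dots,j_d\ge0$ be integers with sum $J$, and assume (2). Then in $\mathbb Z_{(2)}[y_1,\dots,y_d]$,*
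$$2^c\prod_{i=1}^dy_i^{\,k-j_i}\in\big((y_1+\dots+y_d)^{dk-2J},\,y_1^{k+1},\dots,y_d^{k+1}\big).$$

### 5.3 Proof of the lower bound

*Proof of Proposition 3.* Suppose that $\varphi:\mathrm{St}_{d,2k+2}\to\mathbb R^{2q}$ is continuous, row-odd and nowhere zero.

*The Euler class vanishes.* The Stiefel manifold is a closed subset of $(S^{2k+1})^d$. Extend $\varphi$ continuously to this product. Averaging with signs over the $2^d$ sign changes makes the extension row-odd without changing $\varphi$. The extension and the inner products $\langle v_i,v_j\rangle$, $i<j$, have no common zero. They therefore define a nowhere zero section of the real bundle
$$(\lambda_1\otimes\dots\otimes\lambda_d)^{\oplus2q}\oplus\bigoplus_{i<j}\lambda_i\otimes\lambda_j$$
over $Y$. This is a real subbundle of the pullback of $L_{[d]}^{\oplus q}\oplus\bigoplus_{i<j}L_{\{i,j\}}$, whose Euler class must then vanish. By Lemma 5,
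$$x_{[d]}^{\,q}\,\Delta\in(x_1^{k+1},\dots,x_d^{k+1})\subset D,\qquad\text{where }\Delta=\prod_{i<j}x_{\{i,j\}}. \tag{5}$$

*The formal sum becomes an ordinary sum.* By (4), $x_{[d]}=\sum_i\epsilon_ix_i$ with units $\epsilon_i\in1+\mathfrak m$. Set $y_i=\epsilon_ix_i$. Then $y_1,\dots,y_d$ generate $\mathfrak m$ and
$$x_{[d]}=y_1+\dots+y_d .$$
The ideal in (5) equals $\mathfrak b=(y_1^{k+1},\dots,y_d^{k+1})$.

*The cost of the denominators.* Since $D$ is regular, its associated graded ring is a domain, so the $\mathfrak m$-adic order is additive on products. By (4), each $x_I$ with $I\neq\emptyset$ has order one. By Lemma 4, the element $2^c\Delta$ then has order exactly $(2^d-1)c+\binom d2=J$.

Write $2^c\Delta$ as a $D$-linear combination of the monomials of degree $J$ in the $y_i$. Some monomial $y_1^{j_1}\cdots y_d^{j_d}$ has a unit coefficient $\epsilon$. In each other monomial of degree $J$, some $y_i$ has exponent greater than $j_i$. Hence
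$$2^c\Delta\prod_iy_i^{\,k-j_i}\equiv\epsilon\,(y_1\cdots y_d)^k\pmod{\mathfrak b}. \tag{6}$$

By Lemma 6, the left side of (6) lies in $(x_{[d]}^q\Delta)+\mathfrak b$, which equals $\mathfrak b$ by (5). But the $y_i$ form a regular sequence, so $(\mathfrak b:(y_1\cdots y_d)^k)=\mathfrak m$. The right side of (6) is therefore not in $\mathfrak b$, a contradiction. □

*Proof of Theorem 2.* Take $k=\lfloor n/2\rfloor-1$ and $c=d\lfloor\log_2(k+1)\rfloor$. With $\beta=\beta(d,n)$,
$$4J\le2^{d+2}d(\log_2n-1)+2d^2\le\beta-3d\le n-3\le2k .$$
Since $\alpha(a)\le\lfloor\log_2(a+1)\rfloor$, condition (2) holds. Moreover,
$$2q=2dk-4J\ge d(n-3)-\beta+3d\ge m .$$
Restrict the given map to $\mathrm{St}_{d,2k+2}\subseteq\mathrm{St}_{d,n}$, append $2q-m$ zero coordinates, and apply Proposition 3. □

*Proof of the last sentence of Theorem 1.* Put $c=d(r+1)$. Then $J$ grows linearly in $r$, so we can fix $r=r(d)$ with $2J<2^r$. For any $t\ge r$, take $k=2^t+2^r-1$. Every integer in $[k-2J,k]$ has at most $r+1$ binary ones, so (2) holds. For $n=2k+2$, Proposition 3 gives $\mathrm{psc}(d,n)>dn-2d-4J$, where $J$ depends only on $d$. □

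**An example.** Take $d=2$, so that $2$ is a unit multiple of $y_1y_2(y_1+y_2)$. Modulo $(y_1^4,y_2^4)$, the power $(y_1+y_2)^4$ is twice a form of degree four. It has order at least seven and so vanishes, as the existence of the octonions requires. Modulo $(y_1^8,y_2^8)$, the term $70y_1^4y_2^4$ of $(y_1+y_2)^8$ has order eleven and survives. This reflects the nonexistence of a real division algebra of dimension sixteen. Both powers vanish in mod-2 cohomology.

## 6 Further consequences

The first consequence limits every continuous rotation-invariant representation of labeled point clouds, whatever the architecture.

**Corollary 7 (Mirror images).** *Under the hypotheses of Theorem 2, every continuous $\mathrm{SO}(d)$-invariant map $h:\mathrm{St}_{d,n}\to\mathbb R^m$ takes the same value on some input and its mirror image.*

*Proof.* Fix a reflection $Q$. The map $U\mapsto h(U)-h(QU)$ changes sign under every reflection, so it is row-odd. □

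A multilinear map is *nonsingular* if it vanishes only when one of its arguments does. Multiplying $d$ polynomials of degree less than $n$ gives a nonsingular map $(\mathbb R^n)^d\to\mathbb R^{d(n-1)+1}$. For fixed $d$ this is optimal up to a logarithmic term.

**Corollary 8 (Real solutions).** *Under the hypotheses of Theorem 2, the following hold.*

1. *No $d$-linear map $(\mathbb R^n)^d\to\mathbb R^m$ is nonsingular.*
2. *Every subspace of $\Lambda^d\mathbb R^n$ of codimension at most $m$ contains a nonzero vector $v_1\wedge\dots\wedge v_d$.*
3. *For any $m$ subspaces of codimension $d$ in $\mathbb R^n$, some real $d$-plane meets each of them in a nonzero vector.*

*Proof.* Multilinear maps are row-odd, so they vanish on some orthonormal tuple. This gives the first two claims. Each incidence condition in the third claim is one linear equation in $v_1\wedge\dots\wedge v_d$. □

**The logarithmic term.** For $n=2^t$, Milgram (1967) gives a nonsingular bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^{2n-t}$. Read its value as a polynomial and multiply by $d-2$ further polynomials. The result is a nonsingular $d$-linear map with at most $dn-\log_2n$ components. Thus, for every $d\ge2$, the term $\beta(d,n)$ in Theorem 2 cannot be replaced by $o(\log n)$.

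The topological complexity $\mathrm{TC}(X)$ is the fewest open sets covering $X\times X$ on each of which the two projections to $X$ are homotopic (Farber, 2003). Pavešić (2021) gives mod-2 lower bounds for Grassmannians. We obtain the leading term by the argument that Farber et al. (2003) use for projective spaces.

**Corollary 9 (Motion planning).** *If $d\ge2$, $n>2d$ and $n\ge\beta(2d,n)$, then*
$$2dn-\beta(2d,n)<\mathrm{TC}(\mathrm{Gr}_d(\mathbb R^n))\le2d(n-d)+1 .$$

*Proof.* The upper bound is the dimension bound of Farber (2003). Let $\delta$ be the determinant line of the tautological bundle. Where the two projections are homotopic, the exterior tensor product $\delta\boxtimes\delta$ is trivial. A cover by $m$ such sets and a partition of unity therefore give a nowhere zero map $\varphi:\mathrm{St}_{d,n}\times\mathrm{St}_{d,n}\to\mathbb R^m$ with
$$\varphi(RU,R'U')=\det(R)\det(R')\,\varphi(U,U').$$
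Its restriction to $\mathrm{St}_{2d,n}$ is row-odd. Apply Theorem 2 with $2d$ rows. □

## 7 Conclusions and open questions

In fixed dimension, neither other real probes nor nonlinear charts improve on the Wronskian $\mathrm O(d)$-atlas by more than $O_d(\log n)$ charts. Rotations alone behave differently, since $\lfloor d(n-d)/2\rfloor+1$ charts suffice for $\mathrm{SO}(d)$ (Frick and Kenschaft, 2026, Proposition 9). Asymptotically, including reflections at least doubles the chart count, and so does restricting an $\mathrm{SO}(d)$-atlas to linear probes.

The constants are large. For $d=3$ the hypothesis of Theorem 1 requires $n$ near a thousand, so it gives no new bound for small particle systems. It determines the leading term whenever $2^d\log n=o(n)$, and the case of $d$ proportional to $n$ remains open. Other open questions are the leading term of the chart count for $\mathrm{SO}(d)$ with $d\ge3$, and whether real probes can save an unbounded number of charts for fixed $d$.

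## A Theory details and proofs

### A.1 The level ring

We include Drinfeld's construction because we need its presentation by $d$ equations.

*Proof of Lemma 4.* We build complete local rings $R_i=R_{i-1}[[x_i]]/(f_i(x_i))$ for $1\le i\le d$, with the following properties.

- (a) $R_i$ is regular of dimension $d$, with regular system of parameters $x_1,\dots,x_i,u_i,\dots,u_{d-1}$.
- (b) $[2](x_j)=0$ in $R_i$ for $j\le i$.
- (c) $R_i/(x_1,\dots,x_i)=R_0/(u_0,\dots,u_{i-1})$.

These hold for $R_0$. Suppose that they hold for $R_{i-1}$, where $1\le i\le d+1$.

Since $[2]$ is an endomorphism of $F$, the elements $x_I$ with $I\subseteq[i-1]$ are roots of $[2](z)$. They lie in the maximal ideal, and they are distinct by (4) and (a). The ring $R_{i-1}$ is a complete local domain, so we can divide out these roots one at a time:
$$[2](z)=f_i(z)\prod_{I\subseteq[i-1]}(z-x_I),\qquad f_i\in R_{i-1}[[z]]. \tag{7}$$
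By (3), the reduction of $f_i$ modulo the maximal ideal of $R_{i-1}$ has order $2^d-2^{i-1}$ in $z$.

Let $i\le d$. Then $f_i(x_i)$ is a nonzero nonunit in the regular local ring $R_{i-1}[[x_i]]$, so $R_i$ has dimension $d$. Property (b) follows from (7). Modulo $x_1,\dots,x_{i-1}$, equation (7) reads $[2](z)=f_i(z)z^{2^{i-1}}$ over $R_0/(u_0,\dots,u_{i-2})$. There $f_i(0)=u_{i-1}$ by (3), which proves (c). By (c), the $d$ elements listed in (a) generate the maximal ideal of $R_i$. This proves (a).

Set $D=R_d$. It is the quotient of $S$ by lifts of $f_1(x_1),\dots,f_d(x_d)$. For $i=d+1$, the series $f_{d+1}$ in (7) is a unit. Comparing coefficients of $z$ in (7) shows that $2$ is a unit multiple of $\prod_{I\ne\emptyset}x_I$. □

### A.2 Detection in the level ring

The argument avoids computing $E^*(Y)$. It uses the basic theory of modules over an $E_\infty$ ring spectrum, and its second step is a standard observation about quotients of even ring spectra (Elmendorf et al., 1997, Chapter V).

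*Proof of Lemma 5.* For a space $Z$, let $E^Z$ be the spectrum of unbased maps from $Z$ to $E$, so that $\pi_0E^Z=E^0(Z)$. Then $\mathcal A=E^B$ is an $E_\infty$ ring spectrum with $\pi_*\mathcal A=S[u^{\pm1}]$. We work in the homotopy category of $\mathcal A$-modules, with tensor products over $\mathcal A$. For $g\in S$, let $\mathcal A/g$ be the cofiber of multiplication by $g$ on $\mathcal A$.

*Step 1: $E^Y$ is an iterated cofiber.* Let $V$ be a complex bundle on $B$. Given $Z\to B$, let $Z'\to Z$ be the sphere bundle of the pullback of $V$. The Thom isomorphism gives the Gysin cofiber sequence of $\mathcal A$-modules
$$E^Z\xrightarrow{\,e(V)\,}E^Z\longrightarrow E^{Z'} .$$
Thus $E^{Z'}\simeq E^Z\otimes\mathcal A/e(V)$, compatibly with the maps from $E^Z$.

Apply this successively to the $2d$ bundles $L_i^{\oplus(k+1)}$ and $L_i^{\otimes2}$. The sphere bundle of $L^{\oplus(k+1)}$ over $\mathbb{CP}^\infty$ is homotopy equivalent to $\mathbb{CP}^k$. The circle bundle of $L^{\otimes2}$ over $\mathbb{CP}^k$ is $\mathbb{RP}^{2k+1}$. Hence the pullback map $\mathcal A\to E^Y$ is identified with the natural map
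$$\mathcal A\longrightarrow K=\bigotimes_{i=1}^d\big(\mathcal A/x_i^{k+1}\otimes\mathcal A/[2](x_i)\big).$$

*Step 2: a nonzero $g\in S$ acts as zero on $\mathcal A/g$.* Since $S$ is a domain, $\pi_*(\mathcal A/g)=(S/g)[u^{\pm1}]$ is concentrated in even degrees. The cofiber sequence defining $\mathcal A/g$ gives an exact sequence
$$0=\pi_1(\mathcal A/g)\longrightarrow[\mathcal A/g,\mathcal A/g]\longrightarrow\pi_0(\mathcal A/g)=S/g .$$
Multiplication by $g$ maps to zero in $S/g$. It is therefore the zero map.

*Step 3: comparison with a complete intersection.* Let
$$\mathfrak a=(f_1,\dots,f_d,x_1^{k+1},\dots,x_d^{k+1})\subset S .$$
The ring $S$ is regular local of dimension $2d$, and $S/\mathfrak a=D/(x_1^{k+1},\dots,x_d^{k+1})$ is nonzero and has finite length. The $2d$ listed generators therefore form a regular sequence. Let $M$ be the tensor product of the modules $\mathcal A/g$ over these generators. Regularity gives $\pi_0M=S/\mathfrak a$.

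By Step 2, each generator acts as zero on one tensor factor of $M$. Hence every element of $\mathfrak a$ acts as zero on $M$, and on $M\otimes N$ for every module $N$. For $g\in\mathfrak a$, the map
$$M\otimes N\longrightarrow M\otimes N\otimes\mathcal A/g$$
is then the map to the cofiber of a zero map, so it is split injective. The elements $x_i^{k+1}$ lie in $\mathfrak a$ by definition, and the elements $[2](x_i)$ lie in $\mathfrak a$ by Lemma 4. It follows that $M\to M\otimes K$ is split injective.

Now suppose that $h\in S$ maps to zero in $\pi_0K=E^0(Y)$. Then it maps to zero in $\pi_0(M\otimes K)$, and hence in $\pi_0M=S/\mathfrak a$. This is the claim. □

### A.3 The Padé identity

*Proof of Lemma 6.* For $0\le j\le k/2$, let
$$Q_j(y)=\frac1{j!}\sum_{b=0}^j(-1)^b\binom jb(k-b)!\,y^b .$$
Up to normalization, this is the denominator of the classical Padé approximant of type $(k-j,j)$ to $e^y$. We verify the property we need.

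For $k-j\le a\le k$, the coefficient of $y^a$ in $Q_j(y)e^y$ is
$$\frac1{j!}\sum_{b=0}^j(-1)^b\binom jb\frac{(k-b)!}{(a-b)!}.$$
The last fraction is a polynomial in $b$ of degree $k-a$ with leading coefficient $(-1)^{k-a}$. The sum is $(-1)^j$ times its $j$th finite difference. The coefficient is therefore $0$ for $a>k-j$ and $1$ for $a=k-j$. So $Q_j(y)e^y$ is congruent modulo $y^{k+1}$ to a monic polynomial of degree $k-j$.

Put $\ell=y_1+\dots+y_d$ and $\mathfrak c=(y_1^{k+1},\dots,y_d^{k+1})$. Multiplying these congruences shows that the homogeneous part of degree $dk-J$ of $e^{\ell}\prod_iQ_{j_i}(y_i)$ is congruent to $\prod_iy_i^{k-j_i}$ modulo $\mathfrak c$.

To expand this part, let $0\le b_i\le j_i$ and write $a_i=k-j_i-b_i$ and $|a|=\sum_ia_i$. Since $(k-b_i)!/j_i!=\binom{k-b_i}{j_i}a_i!$, we obtain over $\mathbb Q$
$$\prod_iy_i^{\,k-j_i}\equiv\sum_{b_1,\dots,b_d}\frac{a_1!\cdots a_d!}{|a|!}\;\ell^{\,|a|}\prod_i(-1)^{b_i}\binom{j_i}{b_i}\binom{k-b_i}{j_i}y_i^{b_i}\pmod{\mathfrak c}. \tag{8}$$

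Every exponent $|a|$ is at least $dk-2J$, and every $a_i$ lies in $[k-2J,k]$. The only denominators in (8) are the multinomial coefficients $|a|!/(a_1!\cdots a_d!)$. By Legendre's formula and (2), the 2-adic valuation of each is
$$\sum_i\alpha(a_i)-\alpha(|a|)\le c .$$
After multiplication by $2^c$, the right side of (8) is thus a multiple of $\ell^{dk-2J}$ in $\mathbb Z_{(2)}[y_1,\dots,y_d]$. Since $\mathfrak c$ is generated by monomials, the congruence also holds in this ring. □
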